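# Computing Fairness and Goodness in Weighted Signed Networks at the Optimal Local Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fairness and goodness scores of Kumar, Spezzano, Subrahmanian and Faloutsos solve a nonlinear system on a weighted signed network. Their convergence theorem bounds the fairness error after $t$ iterations by $2^{-t}$. We compute the same scores at the rate $\kappa=3-2\sqrt2\approx0.172$, still with two linear-time passes per iteration. On every network, the degree-weighted root mean square fairness error is at most $\kappa^t$. At a vertex that gives a fraction $1/\mu$ of all ratings, the error is at most $\sqrt\mu\,\kappa^t$. Any algorithm that sees only the neighborhood available to $t$ iterations has worst-case root mean square error at least $\kappa^{t+1}$, so in this measure our method is optimal among local algorithms to within one iteration. For all $t\ge1$ and $\mu\ge64$, we also determine the best worst-case local fairness error at a single vertex, up to absolute constants. This shows that the factor $\sqrt\mu$ is necessary when $t\ge\ln^2\mu$.**

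## I. Introduction

In a weighted signed network (WSN), users rate one another on a scale from $-1$ to $+1$. A trader may trust one partner slightly and regard another as a fraud. Since the raters themselves may be unreliable, a plain average of the ratings can mislead. Kumar et al. [1] therefore give each user a *fairness* as a rater and a *goodness* as a recipient, and predict missing ratings from these two scores.

The scores are defined in terms of each other and are computed by the Fairness-Goodness Algorithm (FGA). The main theorem of [1] states that after $t$ iterations, every fairness score is within $2^{-t}$ of its limit and every goodness score is within $2^{-(t-1)}$. Each iteration makes two passes over the edges and moves information by two hops.

This paper asks *how accurate the scores can be made in $t$ such iterations*. Let $\kappa=3-2\sqrt2$. We prove the following.

(i) **Faster convergence.** An explicit algorithm, Reflected FGA, has degree-weighted root mean square (RMS) fairness error at most $\kappa^t$ on every WSN. Its error at a vertex $u$ is at most $\sqrt\mu\,\kappa^t$, where $\mu=|E|/|out(u)|$. Goodness converges at the same rate (Theorem 1). FGA itself cannot achieve this (Example 1).

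(ii) **Optimality.** Every algorithm that sees $2t$ hops has RMS fairness error at least $\kappa^{t+1}$ on some network with weights $\pm1$. This holds even with randomness and unlimited computation (Theorem 2).

(iii) **Error at one vertex.** For $t\ge1$ and $\mu\ge64$, the best worst-case fairness error obtainable from $2t$ hops, over vertices with $|E|/|out(u)|\le\mu$, is
$$\Theta\Big(2^{-t}\big(1+b-\sqrt{1+b^2}\big)^{2t}\Big),\qquad b=\mu^{1/(2t)}$$
(Theorem 3). The bound $2^{-t}$ of [1] is the limit $\mu\to\infty$ of this formula. For $t\ge\ln^2\mu$ the formula is $\Theta(\sqrt\mu\,\kappa^t)$, which Reflected FGA attains.

(iv) **Related metrics.** The same method improves the rates for Bias and Deserve, $L_1$-AVG and FairJudge (Proposition 3).

The lower bounds concern locality, and hence rounds of communication. They are not lower bounds on sequential running time.

## II. Related Work

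**Iterative Reputation Scores.** Mishra and Bhattacharya [2] introduced Bias and Deserve. Li et al. [3] gave a family of scores that converge at a chosen rate $\eta<1$. Their $L_1$-AVG equations with $\eta=1/2$ are the fairness and goodness equations, with bias equal to one minus fairness. FairJudge [4] extends FGA and has a proven rate of $3/4$. Lizurej et al. [5] axiomatize FGA and study attacks on it, quoting the bound $2^{-t}$.

These rates come from contraction of the plain iteration in the maximum norm. We know of no faster rate proved for these scores, and of no lower bound for computing them.

**Operator Splitting.** Our algorithm is an instance of Peaceman–Rachford splitting [6], [7]. Its contraction factor is the one found by Giselsson and Boyd [8] for gradients of smooth strongly convex functions. The version we need, for maps that are not gradients, also follows from the calculus of [9]. Splitting has been used on networks for decentralized optimization [10] and for accelerated consensus [11].

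We claim no novelty for the abstract contraction estimate. Our contribution is the splitting of the fairness and goodness equations into rescaled two-variable problems, one per edge. These have closed-form solutions, and we prove that the resulting rate is optimal.

**Limits of Local Computation.** We use the locality model of Linial [12]. Decay of influence with distance is classical for banded linear systems [13] and has been studied in network optimization [14]. Paths are standard hard instances for decentralized methods [15]. Virág [16] bounded the Laplace transform of a hitting time in terms of distance and volume, and showed that biased walks on paths are asymptotically extremal.

Theorem 3 reduces the estimation of fairness to such a hitting time. The upper estimate on that transform (Lemma 2) is essentially Virág's. We add the reduction, and a family of simple graphs that matches the estimate within an absolute constant.

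## III. Preliminaries

A WSN is a finite directed graph $G=(V,E,W)$ with $m=|E|\ge1$ and $W:E\to[-1,1]$. Write $out(u)$ and $in(v)$ for the sets of successors and predecessors. Call $u$ a *rater* if $out(u)\ne\emptyset$, and call $v$ a *target* if $in(v)\neq\emptyset$. The goodness of a target and the fairness of a rater are defined by
$$g(v)=\frac1{|in(v)|}\sum_{u\in in(v)}W(u,v)f(u),\tag{1}$$
$$f(u)=\frac1{|out(u)|}\sum_{v\in out(u)}\Big(1-\frac{|W(u,v)-g(v)|}2\Big).\tag{2}$$
The solution is unique, with $f\in[0,1]$ and $g\in[-1,1]$ [1]. FGA starts from $f^0=1$ and applies (1) and then (2) in each iteration. We write $f^t$ for its fairness iterates.

For $x,y\in\mathbb R^E$, put $\langle x,y\rangle=\frac1m\sum_ex_ey_e$ and $\|x\|^2=\langle x,x\rangle$. A function on raters is evaluated at the tail of an edge, and a function on targets at its head. The RMS error of an estimate $\hat f$ is thus $\|\hat f-f\|$, where
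$$\|\hat f-f\|^2=\sum_u\frac{|out(u)|}{m}\,\big(\hat f(u)-f(u)\big)^2 .$$

The *rating graph* $H$ is the undirected bipartite graph with a copy of each rater on one side, a copy of each target on the other, and one edge for each rating. An estimator is *$r$-local* if its output at each vertex of $H$ depends only on the ball of radius $r$ around that vertex, including labels and weights, and on random bits independent of the input. For example, $f^t$ is $2t$-local.

In the networks used for Theorems 2 and 3, no user is both a rater and a target. Those lower bounds therefore also hold if distance is measured in the undirected graph underlying $G$.

TABLE I. Constants used in the paper.

| Symbol | Value |
|---|---|
| $\rho$ | $\sqrt2-1$, the rate per pass |
| $\kappa$ | $\rho^2=3-2\sqrt2$, the rate per iteration |
| $\omega$ | $1-\rho$, so that $\omega^2=2\kappa$ |
| $a$ | $1/\sqrt2$ |

## IV. Algorithm: Reflected FGA

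### A. Prerequisites

Give each edge $e=(u,v)$ its own copy $z_e\in\mathbb R^2$ of the pair $(f(u),g(v))$, and define
$$M_e(x,y)=\Big(1-\tfrac12|W_e-y|,\;W_ex\Big).\tag{3}$$
Let $M$ apply $M_e$ on every edge. Let $P$ replace each first coordinate by its average over the edges with the same tail, and each second coordinate by its average over the edges with the same head. Equations (1) and (2) then read
$$z=PM(z).\tag{4}$$

For $c>0$, write $|(x,y)|_c^2=x^2+cy^2$ and $\|z\|_c^2=\frac1m\sum_e|z_e|_c^2$. In each of these norms, $P$ is an orthogonal projection. The property of the edge maps that we need is
$$|M_e(z)-M_e(z')|_c^2\le q\,|z-z'|_c^2\qquad(e\in E,\ z,z'\in\mathbb R^2).\tag{5}$$
The maps (3) satisfy (5) with $c=q=\frac12$, because the left side is at most $\frac14(y-y')^2+\frac12(x-x')^2$.

### B. The Reflected Iteration

Let $0<q<1$ and $\gamma=(1-q)^{-1/2}$. We keep a state $\alpha^r\in(\mathbb R^2)^E$. One pass consists of the three steps
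$$\beta=2P\alpha^r-\alpha^r,\qquad z=\frac{\beta+\gamma M(z)}{1+\gamma},\qquad\alpha^{r+1}=2z-\beta.\tag{6}$$
The middle step is an equation for $z$, solved separately on each edge. The estimate after $r$ passes is $P\alpha^r$.

*Proposition 1:* Let the $M_e$ be any maps satisfying (5) with $0<q<1$, and let $\alpha^0=P\alpha^0$. Then (4) has a unique solution $z^*$, the iteration (6) is well defined, and
$$\|P\alpha^r-z^*\|_c^2\le\kappa_q^{\,r}\Big(\|\alpha^0-z^*\|_c^2+\gamma^2\|M(z^*)-z^*\|_c^2\Big),\qquad\kappa_q=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}.$$

For fairness and goodness, $\gamma=\sqrt2$ and $\kappa_{1/2}=\kappa$. Figure 1 gives the algorithm with the edge equation solved explicitly. As for FGA, an *iteration* means two passes.

> 1: **Input:** a WSN $G$ and a number of iterations $t$
>
> 2: Set $f_0\equiv1$, $g_0\equiv0$, and $\alpha_e=(1,0)$ for all $e\in E$
>
> 3: **for** $r=0,\dots,2t-1$ **do**
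>
> 4: &emsp;**for** each edge $e=(u,v)$ **do**
>
> 5: &emsp;&emsp;$(\beta_1,\beta_2)=2\,(f_r(u),g_r(v))-\alpha_e$
>
> 6: &emsp;&emsp;$x=\rho\beta_1+\omega$; $\ D=W_e-\rho\beta_2-\omega W_ex$
>
> 7: &emsp;&emsp;$\Delta=D/(1-\kappa W_e\operatorname{sgn}D)$
>
> 8: &emsp;&emsp;$\alpha_e=2\,(x-\omega|\Delta|/2,\ W_e-\Delta)-(\beta_1,\beta_2)$
>
> 9: &emsp;For each rater $u$, let $f_{r+1}(u)$ be the mean of $\alpha_{e,1}$ over edges leaving $u$
>
> 10: &emsp;For each target $v$, let $g_{r+1}(v)$ be the mean of $\alpha_{e,2}$ over edges entering $v$
>
> 11: **Return** $f_{2t}$ and $g_{2t}$

Fig. 1. Reflected FGA.

*Example 1:* Fix $t\ge1$ and take the complete directed graph without loops on $\mathbb Z_{8t+1}$. Give each edge $(i,i+1)$ weight $-1$ and all other edges weight $+1$. Every vertex has mean incoming and outgoing weight $w=1-1/(4t)$. The FGA iterates are the same at all vertices and satisfy $f^{k+1}=\frac12+\frac12w^2f^k$. Hence
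$$f^t(u)-f(u)=\Big(\frac{w^2}2\Big)^t\frac{1-w^2}{2-w^2}\ge\frac{2^{-t}}{10t}\qquad\text{for every }u,$$
since $w^{2t}\ge\frac12$ and $1-w^2\ge1/(4t)$. So no sharper analysis can give FGA a rate below $1/2$, even in RMS error or with a prefactor polynomial in $m$. On this network, Theorem 1 and symmetry bound the fairness error of Reflected FGA by $\kappa^t$ at every vertex. □

### C. Algorithm Analysis

We now state the guarantees. All proofs are in Appendix A.

*Theorem 1 (**Convergence Theorem**):* For every WSN and every number of passes $r\ge0$, Reflected FGA satisfies
$$\|f_r-f\|^2+\tfrac12\|g_r-g\|^2\le\kappa^r .$$
In particular, after $t$ iterations, $\|f_{2t}-f\|\le\kappa^t$ and $\|g_{2t}-g\|\le\sqrt2\,\kappa^t$. For every rater $u$ and target $v$,
$$|f_{2t}(u)-f(u)|\le\sqrt{\frac m{|out(u)|}}\;\kappa^t,\qquad|g_{2t}(v)-g(v)|\le\sqrt{\frac{2m}{|in(v)|}}\;\kappa^t .$$

Since $(2\kappa)^{-2}>8$, the fairness bound is below $2^{-t}$ at every rater once $t>\frac13\log_2m$. The largest network in [1] has $5{,}625{,}022$ edges. There the bound is less than $5.3\cdot10^{-5}$ at $t=10$ and $1.2\cdot10^{-12}$ at $t=20$, whereas $2^{-t}$ is about $10^{-3}$ and $10^{-6}$.

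The rate carries over to the predicted weight $f(u)g(v)$. After clipping the estimates to $[0,1]$ and $[-1,1]$, the error of their product is at most the sum of their errors.

*Theorem 2 (**Optimality Theorem**):* Let $t\ge1$. For every $2t$-local estimator $\hat f$, there is a WSN with $4t+4$ edges and weights $\pm1$ on which
$$\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\ge\kappa^{t+1}.$$
For every $2t$-local estimator $\hat g$, there is such a WSN on which $(\mathbb E\|\hat g-g\|^2)^{1/2}\ge\sqrt2\,\kappa^{t+1/2}$.

Thus any worst-case RMS guarantee that a $2t$-local algorithm gives for either score is met by Reflected FGA after $t+1$ iterations.

For the error at one vertex, define
$$\operatorname{err}(t,\mu)=\inf_{\hat f}\ \sup_{G,u}\ \mathbb E|\hat f(u)-f(u)| .$$
The infimum is over $2t$-local estimators. The supremum is over WSNs $G$ and raters $u$ with $m/|out(u)|\le\mu$. For $b\ge1$, put
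$$\lambda(b)=\frac{1+b-\sqrt{1+b^2}}{\sqrt2}.$$
The quantity $\lambda(b)^2$ increases from $\kappa$ at $b=1$ to $\frac12$ as $b\to\infty$.

*Theorem 3 (**Single-Vertex Theorem**):* There is an absolute constant $c_0>0$ such that, for all $t\ge1$ and $\mu\ge64$,
$$c_0\,\lambda\big(\mu^{1/(2t)}\big)^{2t}\le\operatorname{err}(t,\mu)\le2\,\lambda\big(\mu^{1/(2t)}\big)^{2t}.$$
Consequently $\sup_\mu\operatorname{err}(t,\mu)=\Theta(2^{-t})$. For $\mu\ge64$ and $t\ge\ln^2\mu$, we have $\operatorname{err}(t,\mu)=\Theta(\sqrt\mu\,\kappa^t)$.

So a local single-vertex bound with rate below $1/2$ must have a prefactor that depends on the network, as ours does. The estimator behind the upper bound in Theorem 3 uses the whole ball. For $t<\ln^2\mu$, we do not know whether that bound can always be attained with constant work per edge and pass.

*Proposition 2 (**Cost and Locality**):* Each pass of Reflected FGA takes $O(|E|)$ arithmetic operations, and the algorithm stores two extra numbers per edge. The estimates $f_r$ and $g_r$ are $r$-local.

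A pass does more arithmetic than a pass of FGA. In exchange, the number of passes per digit of guaranteed accuracy falls by the factor $\log_2(1/\kappa)\approx2.54$.

### D. Comparison with Related Metrics

Three other systems have the form (4).

**Bias and Deserve [2]:** Here $M_e(x,y)=\big(\frac12(W_e-y),\ W_e(1-\max\{0,s_ex\})\big)$. The coefficient $s_e$ is $W_e$ in the version stated in [1], and $\operatorname{sgn}W_e$ in the version stated in [3].

**$L_1$-AVG [3]:** Here $M_e(x,y)=(1-\eta|W_e-y|,\ W_ex)$ with $0<\eta<1$. The first coordinate is one minus the bias.

**FairJudge [4]:** Let $R_e=\frac12\big(x+1-\frac12|W_e-y|\big)$. Then $M_e(x,y)=(A_uR_e+A_u',\ B_vW_eR_e+B_v')$. The constants come from the degrees and priors, and $A_u,B_v\in(0,1]$.

*Proposition 3:* For each of these systems, (6) takes $O(|E|)$ operations per pass and converges, in the sense of Proposition 1, at the rate in Table II. For $L_1$-AVG on signed networks, every $2t$-local estimator of the bias has worst-case RMS error at least $\sqrt{2(1-\eta)}\,\kappa_\eta^{t+1}$.

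TABLE II. Proven rates per iteration. The earlier bounds are in the maximum norm. Ours are in the RMS norm, and hold at each vertex with a prefactor of order $\sqrt m$.

| Metric | Earlier rate | This paper |
|---|---|---|
| Fairness and Goodness | $1/2$ | $3-2\sqrt2\approx0.172$ |
| Bias and Deserve | $1/2$ | $3-2\sqrt2\approx0.172$ |
| $L_1$-AVG | $\eta$ | $(1-\sqrt{1-\eta})/(1+\sqrt{1-\eta})$ |
| FairJudge | $3/4$ | $(4-\sqrt7)/(4+\sqrt7)\approx0.204$ |

For $L_1$-AVG the saving is unbounded. As $\eta\to1$, the number of iterations per digit drops from order $(1-\eta)^{-1}$ to order $(1-\eta)^{-1/2}$.

## V. Conclusion

We have strengthened the convergence theorem of [1] in three ways.

• **Rate:** Reflected FGA computes the same scores at rate $3-2\sqrt2$ in place of $1/2$, with linear work per iteration.

• **Optimality:** In worst-case RMS error, no local algorithm saves more than one further iteration.

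• **Single vertices:** For $\mu\ge64$, the optimal local fairness error at one vertex is known up to constants. The bounds $2^{-t}$ and $\sqrt\mu\,\kappa^t$ are its two extreme cases.

## Appendix A. Proofs

### Proof of Proposition 1

By (5), $PM$ is a contraction, so $z^*$ exists and is unique. The map $z\mapsto(\beta+\gamma M(z))/(1+\gamma)$ is also a contraction. Hence the middle equation of (6) has a unique solution $z=z(\beta)$. Put $R(\beta)=2z(\beta)-\beta$.

Take $\beta,\beta'$ with solutions $z,z'$, and set $\xi=z-z'$ and $\zeta=M(z)-M(z')$. Then
$$\beta-\beta'=(\gamma+1)\xi-\gamma\zeta,\qquad R(\beta)-R(\beta')=\gamma\zeta-(\gamma-1)\xi .$$
When the squares below are expanded, the cross terms cancel:
$$(\gamma-1)\|\beta-\beta'\|_c^2-(\gamma+1)\|R(\beta)-R(\beta')\|_c^2=2(\gamma^2-1)\|\xi\|_c^2-2\gamma^2\|\zeta\|_c^2 .$$
The right side is nonnegative by (5), since $\gamma^2-1=q\gamma^2$. Thus $R$ multiplies squared distances by at most $(\gamma-1)/(\gamma+1)=\kappa_q$. The reflection $2P-I$ preserves distances.

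Define $\alpha^*=z^*+\gamma(M(z^*)-z^*)$ and $\beta^*=z^*-\gamma(M(z^*)-z^*)$. By (4), $Pz^*=z^*$ and $P(M(z^*)-z^*)=0$. Therefore $P\alpha^*=z^*$ and $(2P-I)\alpha^*=\beta^*$. Also $z(\beta^*)=z^*$, so $R(\beta^*)=\alpha^*$. Hence $\alpha^*$ is fixed by a pass, and
$$\|P\alpha^r-z^*\|_c^2\le\|\alpha^r-\alpha^*\|_c^2\le\kappa_q^{\,r}\,\|\alpha^0-\alpha^*\|_c^2 .$$
Finally, $\alpha^0-z^*$ lies in the range of $P$, and $M(z^*)-z^*$ is orthogonal to that range. Pythagoras' theorem gives the stated constant. ∎

### Proof of Theorem 1

We first check that Figure 1 implements (6). With $\gamma=\sqrt2$, the edge equation is $z=\rho\beta+\omega M_e(z)$. Put $\Delta=W_e-z_2$, and let $x$ and $D$ be as in line 6. The first coordinate of the equation gives $z_1=x-\omega|\Delta|/2$. The second then becomes $\Delta=D+\kappa W_e|\Delta|$, which line 7 solves. Line 8 sets $\alpha_e=2z-\beta$.

It remains to show that the constant $C$ in parentheses in Proposition 1 is at most $1$. Put $d=|W-g|/2\in\mathbb R^E$. Then $\alpha^0=(1,0)$, $z^*=(f,g)$ and $M(z^*)=(1-d,Wf)$. By (1) and (2), $1-f$ and $g$ are orthogonal projections of $d$ and $Wf$, respectively. Hence
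$$\begin{aligned}C&=\|1-f\|^2+\tfrac12\|g\|^2+2\big(\|d\|^2-\|1-f\|^2\big)+\big(\|Wf\|^2-\|g\|^2\big)\\&=\tfrac12\|W\|^2-\langle W,g\rangle+\|Wf\|^2-\|1-f\|^2 .\end{aligned}$$
Using $|W|\le1$ twice, together with $\langle1,1-f\rangle=\langle1,d\rangle$, we get
$$\|Wf\|^2-\|1-f\|^2\le\|f\|^2-\|1-f\|^2=1-\langle1,|W-g|\rangle\le1-\langle W,W-g\rangle .$$
Therefore $C\le1-\frac12\|W\|^2\le1$. The single-vertex bounds follow by keeping one term in each norm. ∎

### Proof of Theorem 2

We allow any coefficient $\eta\in(0,1)$ in place of $\frac12$ in (2), since Proposition 3 needs this. Condition (5) then holds with $c=q=\eta$, so the solution is unique.

Let $(X_k)$ be simple random walk on $H$, and let $S_k$ be the product of the weights on its first $k$ steps. Let $T$ be independent of the walk, with $\Pr(T=k)=(1-\eta)\eta^k$ for $k\ge0$.

*Lemma 1:* If all weights are $\pm1$, then $f(u)=\mathbb E_uS_{2T}$ and $g(v)=\mathbb E_vS_{2T+1}$.

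*Proof:* Define $f$ and $g$ by these formulas. Conditioning on the first step gives (1). Conditioning on whether $T=0$, and then on the first step, gives
$$f(u)=1-\eta+\frac{\eta}{|out(u)|}\sum_{v\in out(u)}W(u,v)g(v).$$
Since $|g|\le1$ and $W=\pm1$, we have $|W-g|=1-Wg$. So this is (2) with coefficient $\eta$, and uniqueness finishes the proof. ∎

Let $H$ be a cycle of length $4t+4$ whose vertices are alternately raters and targets. Choose the weights independently and uniformly from $\{\pm1\}$. The functions $W_A=\prod_{e\in A}W_e$, for $A\subseteq E$, are then orthonormal. By Lemma 1,
$$f(u)=\sum_Ac_AW_A,$$
where $c_A$ is the probability that $A$ is the set of edges crossed an odd number of times in the first $2T$ steps from $u$.

Lift the walk to a simple random walk $(Y_k)$ on $\mathbb Z$ started at $0$, and put $\pi_k=\Pr(Y_{2T}=2k)$. Then
$$\pi_k=(1-\eta)\mathbf 1_{k=0}+\tfrac\eta4(\pi_{k-1}+2\pi_k+\pi_{k+1}).$$
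The right side is a contraction on bounded sequences, so there is only one bounded solution. It is $\pi_k=\sqrt{1-\eta}\,\kappa_\eta^{|k|}$, as follows from the identities $\kappa_\eta+2+\kappa_\eta^{-1}=4/\eta$ and $1-\frac\eta2(1+\kappa_\eta)=\sqrt{1-\eta}$.

Consider the two arcs of $2t+2$ edges that start at $u$. Each arc $A$ has $c_A\ge\pi_{t+1}$, and each contains an edge outside the ball of radius $2t$ around $u$. With its random bits fixed, $\hat f(u)$ depends only on the weights inside that ball. It is therefore orthogonal to $W_A$ for both arcs. Bessel's inequality gives
$$\mathbb E\big(\hat f(u)-f(u)\big)^2\ge2\pi_{t+1}^2=2(1-\eta)\kappa_\eta^{2t+2},\tag{7}$$
where the expectation is over the weights and the random bits. Averaging over $u$, some choice of weights has $\mathbb E\|\hat f-f\|^2$ at least this large. For $\eta=\frac12$ the bound is $\kappa^{2t+2}$.

For goodness, with $\eta=\frac12$, use the two arcs of $2t+1$ edges that start at $v$. Each has coefficient at least
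$$\Pr(Y_{2T+1}=2t+1)=\tfrac12(\pi_t+\pi_{t+1})=\rho\,\kappa^t .$$
The same argument gives mean square error at least $2\kappa^{2t+1}$. ∎

### Proof of Theorem 3

Here $\eta=\frac12$ and $r=2t$. Call the vertices at distance $j$ from $u$ in $H$ *layer $j$*. Let $\tau_j$ be the time at which the walk first visits layer $j$, with the convention $a^\infty=0$.

For $b\ge1$, the number $\lambda=\lambda(b)$ lies in $[\rho,a)$ and satisfies
$$(1+b)\lambda=a(b+\lambda^2),\qquad\text{equivalently}\qquad b(a-\lambda)=\lambda(1-a\lambda).\tag{8}$$
Thus $\sigma(b)=\lambda(b)/\sqrt b$ is the root in $(0,1)$ of
$$\sigma+\sigma^{-1}=\sqrt2\,\big(b^{1/2}+b^{-1/2}\big).\tag{9}$$
In particular, $\sigma$ decreases on $[1,\infty)$.

We need two estimates of hitting times. The first is essentially contained in [16, Section 6], and we give a direct proof.

*Lemma 2:* If $m/|out(u)|\le\mu$ and $b=\mu^{1/r}$, then $\mathbb E_ua^{\tau_r}\le4\lambda(b)^r$.

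*Proof:* Write $\lambda=\lambda(b)$ and set
$$p=1+\frac{\lambda}{2(a-\lambda)(1-a\lambda)}=1+\frac b{2(1-a\lambda)^2}.$$
Since $1-a\lambda\le1-a\rho=a$, we have $p\ge1+b$. On $(0,a)$, the function $\Phi(s)=s^{p-1}(a-s)/(1-as)$ satisfies
$$\frac{s\Phi'(s)}{\Phi(s)}=p-1-\frac s{2(a-s)(1-as)}.$$
This expression decreases in $s$ and vanishes at $s=\lambda$. So the maximum of $\Phi$ on $[0,a]$ is $w=\Phi(\lambda)=\lambda^p/b\le1$.

We claim that
$$x^{p-1}(ay-x)\le w\,y^{p-1}(y-ax)\qquad(x,y\ge0).\tag{10}$$
The case $y=0$ is clear, so by homogeneity take $y=1$. For $x\le a$, (10) is the definition of $w$. For $a\le x\le1/a$, the left side is nonpositive and the right side is nonnegative. For $x>1/a$, we have $x^{p-1}(x-a)\ge ax-1\ge w(ax-1)$.

Let $h(k)=\mathbb E_ka^{\tau_r}$. Then $h=1$ on layer $r$, and on the earlier layers $h$ equals $a$ times its average over the neighbors. For $1\le j\le r$, sum over the edges $kl$ with $k$ in layer $j-1$ and $l$ in layer $j$ to define
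$$A_j=\sum h(k)^{p-1}\big(ah(l)-h(k)\big),\qquad C_j=\sum h(l)^{p-1}\big(h(l)-ah(k)\big).$$
By (10), $A_j\le wC_j$.

For $l$ in layer $j$ with $1\le j<r$, we have $\sum_{k\sim l}(h(l)-ah(k))=0$. Multiply this by $h(l)^{p-1}$ and sum over the layer. As $H$ is bipartite, no edge lies within a layer, and we obtain $C_j=A_{j+1}$. Hence $C_1\le w^{r-1}C_r\le w^{r-1}m$.

Let a bar denote the average over the neighbors of $u$, so that $h(u)=a\bar h$. The power mean inequality gives
$$\frac{C_1}{|out(u)|}=\overline{h^p}-\tfrac12\,\overline{h^{p-1}}\,\bar h\ge\tfrac12\,\overline{h^p}\ge\tfrac12\Big(\frac{h(u)}a\Big)^p .$$
Therefore $(h(u)/a)^p\le2\mu w^{r-1}=2b\lambda^{p(r-1)}$. Since $2b\le2^{1+b}\le2^p$, we conclude that $h(u)\le2a\lambda^{r-1}\le(2a/\rho)\lambda^r\le4\lambda^r$. ∎

*Lemma 3:* There is an absolute constant $c_1>0$ with the following property. For every even $r\ge2$ and every $\mu\ge64$, some rating graph has a rater $u$ with $m/|out(u)|\le\mu$ and
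$$\mathbb E_ua^{\tau_{r+2}}\ge c_1\lambda(\mu^{1/r})^r .$$

*Proof:* We first build a weighted path and then realize it by a simple graph. Put $n=r+2$, $B=(\mu/64)^{1/r}\ge1$ and $\theta=(B-1)/(B+1)$. Define
$$\chi_j=\theta+\frac1j+\frac1{n+1-j}\quad(1\le j\le n),\qquad m_j=B^{j-1}\chi_j\chi_{j+1}\quad(1\le j<n),$$
and let $m_0=m_1$. Give the edge $\{j,j+1\}$ of the path $0,1,\dots,n$ the conductance $m_j$.

*Volume.* We have $m_0\ge\frac12$, $\chi_{j+1}\le2\chi_j$ and $\theta^2\sum_{j=1}^{n-1}B^{j-1}\le B^r$. Hence
$$\sum_{j=1}^{n-1}m_j\le6\sum_{j=1}^{n-1}B^{j-1}\big(\theta^2+j^{-2}+(n+1-j)^{-2}\big)\le30B^r,$$
and so
$$\frac1{m_0}\sum_{j=0}^{n-1}m_j\le61B^r<\mu.\tag{11}$$

*Hitting time.* For the walk on this path, put $s_j=\mathbb E_ja^{\tau_{j+1}}$. Then $\mathbb E_0a^{\tau_n}=\prod_{j=0}^{n-1}s_j$. Conditioning on the first step gives
$$s_0=a,\qquad s_j=\frac{am_j}{m_j+m_{j-1}-am_{j-1}s_{j-1}}\quad(1\le j<n).$$
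In particular, $s_1=2a/3$.

Write $\lambda=\lambda(B)$ and $\nu=\lambda^2/B\le\frac12$. For $1\le j<n$, define $y_j>-1$ by
$$s_j=\frac{\lambda\chi_{j+1}}{\chi_j(1+y_j)}.$$
Since $\chi_2\le\chi_1$ and $\lambda<a$, we have $y_1\le\frac12$. For $2\le j<n$, we have $m_j/m_{j-1}=B\chi_{j+1}/\chi_{j-1}$. Also $\lambda(1+B)/(aB)=1+\nu$ by (8). The recursion therefore becomes
$$1+y_j=(1+\nu)(1+\delta_j)-\frac\nu{1+y_{j-1}},$$
where
$$\delta_j=\frac{B\chi_{j+1}+\chi_{j-1}}{(B+1)\chi_j}-1=\frac{\chi_{j+1}-2\chi_j+\chi_{j-1}}{2\chi_j}+\theta\,\frac{\chi_{j+1}-\chi_{j-1}}{2\chi_j}.$$

The first term of $\delta_j$ is at most $1/(j^2-1)+1/((n+1-j)^2-1)$, and these bounds sum to at most $\frac32$. Since $\theta\le\chi_j$, the second term is at most $\frac12|\chi_{j+1}-\chi_{j-1}|$. These bounds sum to at most the total variation of $\chi$, which is at most $2$. Thus $\sum_j\delta_j^+\le\frac72$, where $x^+=\max\{x,0\}$.

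The inequality $1/(1+y)\ge1-y$ gives $y_j^+\le\frac32\delta_j^++\frac12y_{j-1}^+$. Summing over $j$ yields $\sum_jy_j^+\le2(\frac12+\frac{21}4)\le12$. Since $\chi_n=\chi_1$, the product of the $s_j$ telescopes to
$$\mathbb E_0a^{\tau_n}=a\lambda^{r+1}\prod_{j=1}^{n-1}\frac1{1+y_j}\ge a\rho\,e^{-12}\lambda(B)^r\ge\frac{a\rho\,e^{-12}}8\,\lambda(\mu^{1/r})^r .$$
The last step uses $B^r=\mu/64$ and the monotonicity of $\sigma$.

*Realization.* By continuity, we can replace the $m_j$ by positive rationals while keeping $m_0=m_1$, the strict bound by $\mu$ in (11), and at least half of the last lower bound. Scale them to integers and choose an integer $N\ge\max_jm_j$.

Let layer $0$ be $\{u\}$, and let each of the layers $2,\dots,n$ be a copy of $\mathbb Z_N$. For $2\le j<n$, join vertex $i$ of layer $j$ to vertices $i+1,\dots,i+m_j$ of layer $j+1$. Give each vertex of layer $2$ its own $m_1$ neighbors in layer $1$, and join every vertex of layer $1$ to $u$. Let the even layers be raters and the odd layers be targets.

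This graph is simple and has $Nm_j$ edges between layers $j$ and $j+1$, so $m/|out(u)|\le\mu$. The layer index of its simple random walk is exactly the walk on the weighted path. ∎

**Upper bound.** Take two WSNs with the same ball of radius $r$ around $u$, and let their scores be $(f,g)$ and $(f',g')$. On the ball, put $\varepsilon=|f-f'|$ at raters and $\varepsilon=a|g-g'|$ at targets.

By (1) and (2), at each vertex of layers $0,\dots,r-1$, $\varepsilon$ is at most $a$ times its average over the neighbors. Layer $r$ consists of raters, so $\varepsilon\le1$ there. Iterating along the walk gives $\varepsilon(u)\le\mathbb E_ua^{\tau_r}$.

The values of $f(u)$ consistent with a given ball therefore lie in an interval of length at most $\mathbb E_ua^{\tau_r}$. The midpoint of the smallest such interval is an $r$-local estimator. By Lemma 2, its error is at most $2\lambda(\mu^{1/r})^r$.

**Lower bound.** Put two weightings on the graph of Lemma 3. In the first, all weights are $+1$, so $f(u)=1$. In the second, the edges between layers $r$ and $r+1$ have weight $-1$, and all others have weight $+1$. Call its fairness $f'$.

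In the second weighting, $S_{2T}=-1$ exactly when $X_{2T}$ lies beyond layer $r$. Since $\tau_{r+2}$ is even and independent of $T$, Lemma 1 gives
$$1-f'(u)=2\Pr\big(X_{2T}\text{ lies beyond layer }r\big)\ge2\Pr(2T=\tau_{r+2})=\mathbb E_ua^{\tau_{r+2}}.$$
The two weightings agree on the ball of radius $r$, so an $r$-local estimator has the same output distribution on both. On one of them, its expected error is at least $\frac12c_1\lambda(\mu^{1/r})^r$.

**The two regimes.** As $\mu\to\infty$, $\lambda(\mu^{1/r})^r$ increases to $a^r=2^{-t}$. For the other regime, write $\lambda(b)^r=\sqrt\mu\,\sigma(b)^r$ with $b=\mu^{1/r}$. By (9), $\ln\sigma$ extends to a smooth even function of $\ln b$, equal to $\ln\rho$ at $b=1$. For $t\ge\ln^2\mu$, this gives
$$\sigma(b)^r=\kappa^t\exp\big(O(\ln^2\mu/t)\big)=\Theta(\kappa^t).\qquad∎$$

### Proof of Proposition 2

Lines 5–8 take constant time per edge. The sums for lines 9 and 10 can be accumulated in the same pass, and $\alpha_e$ is the only state kept on an edge.

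By induction, after $r\ge1$ passes, $\alpha_e$ is determined by $W_e$ and the balls of radius $r-1$ around the two ends of $e$. These lie inside the ball of radius $r$ around either end. So $f_r$ and $g_r$ are $r$-local. ∎

### Proof of Proposition 3

Write $\Delta x$ and $\Delta y$ for the differences of the two arguments. For $L_1$-AVG with $c=\eta$, the left side of (5) is at most $\eta^2\Delta y^2+\eta\Delta x^2$, so we may take $q=\eta$. The same calculation applies to Bias and Deserve with $c=q=\frac12$.

For FairJudge, take $c=\frac12$. The Cauchy–Schwarz inequality gives
$$|\Delta R_e|^2\le\big(\tfrac12|\Delta x|+\tfrac14|\Delta y|\big)^2\le\tfrac38\big(\Delta x^2+\tfrac12\Delta y^2\big).$$
The left side of (5) is at most $\frac32|\Delta R_e|^2$, so we may take $q=\frac9{16}$. Proposition 1 now gives the rates in Table II.

In each system, $M_e$ is piecewise affine with at most four pieces. By (5), the edge equation on each piece is a nonsingular $2\times2$ linear system. Trying each piece solves it in constant time. The lower bound for $L_1$-AVG is (7), averaged over the raters. ∎
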